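# Worst-Case Rate and Logarithmic Overshoot of the Greedy Block Extended Kaczmarz Method for Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The greedy block extended Kaczmarz method of Ke, Li and Yin is analyzed for matrices of rank $r\ge2$ without zero rows or columns. Put $\kappa=\sigma_1/\sigma_r$ and $\Gamma=\|A\|_F^2/\sigma_r^2$. For the standard initial vectors and all relaxation parameters $\rho_x,\rho_z\in(0,1]$, we prove

$$\|x^{(k)}-x_{LS}\|\le 32(\rho_x\rho_z)^{-1/4}\log_2(4/\delta)\,(1+4k\delta)(1-\delta)^{k/2}\,\|AA^\dagger b\|/\sigma_r .$$

The choice $\delta=1/\Gamma$ is always admissible, and so is $\delta=1/(2\kappa^2)$ when both parameters are at most $1/(2\Gamma)$. For $\Gamma\ge4$ and $\rho_x\ge1/(\Gamma-1)$, the rate $1/\Gamma$ cannot in general be raised above $1/(\Gamma-1)$. For each fixed $\rho_x=\rho_z$, the logarithm is necessary: the error can grow by a factor of order $\log\Gamma$ even as $\kappa\to1$. The proof controls the 2-variation of both sequences of iterates. A counterexample to the originally published bound is also given.

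**Keywords** Least squares · Extended Kaczmarz method · Greedy block · Convergence rate · 2-variation

**Mathematics Subject Classification** 65F10 · 65F20

## 1 Introduction

We are concerned with the minimum-norm solution $x_{LS}=A^\dagger b$ of

$$\min_{x\in\mathbb R^n}\|b-Ax\|^2,\qquad A\in\mathbb R^{m\times n},\ b\in\mathbb R^m. \tag{1.1}$$

Throughout, $A$ has no zero rows or columns, and its nonzero singular values are $\sigma_1\ge\dots\ge\sigma_r$, with $r\ge2$. The smallest squared row norm is $\phi_{\min}$ and the smallest squared column norm is $\tilde\phi_{\min}$. Vector norms are Euclidean and arithmetic is exact. We write

$$\kappa=\frac{\sigma_1}{\sigma_r},\qquad \Gamma=\frac{\|A\|_F^2}{\sigma_r^2},\qquad R=\frac{\|AA^\dagger b\|}{\sigma_r}\le\kappa\|x_{LS}\|.$$

Extended Kaczmarz methods alternate between two steps. A column step removes the inconsistent part of $b$, and a row step works on the corrected system. For the randomized method, Zouzias and Freris [22] bounded the mean squared error by $(1-1/\Gamma)^{\lfloor k/2\rfloor}(1+2\kappa^2)\|x_{LS}\|^2$, and Du [4] sharpened this estimate. Randomized block versions were developed in [5, 11, 18, 19].

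Greedy selection for consistent systems is studied in [2, 3, 12, 13]. Extended methods with a single greedy row and column were analyzed by Petra and Popa [15] and by Popa [16]. Ke, Li and Yin [7] combined the threshold rule of [12] with averaged projections to obtain the greedy block extended Kaczmarz (GBEK) method. Their Theorem 2 states that

$$\|x^{(k)}-x_{LS}\|^2\le\max\{\alpha_x,\alpha_z\}^k\,(1+k\beta\sigma_1^2)\,\|x_{LS}\|^2, \tag{1.2}$$

where $c_1\in[0,1)$, $c_2=c_1/(1-c_1)$ and

$$\alpha_x=1-\frac{\rho_xc_1^2\sigma_r^2}{\|A\|_F^2-\phi_{\min}},\quad \alpha_z=1-\frac{\rho_z\sigma_r^2}{\|A\|_F^2-\tilde\phi_{\min}},\quad \beta=\frac{\rho_xc_1c_2}{\|A\|_F^2-\phi_{\min}}+\frac{c_2+1}{\phi_{\min}}.$$

The closest later result known to us is that of Mabiala and Tondji [9], for a tensor method with exact block projections. Their column rate is again proportional to the threshold parameter, and their row rate involves a quantity defined through the iterates.

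This paper replaces (1.2) by a bound that differs in two respects. First, the rate is at least $1/\Gamma$ for all parameters, and it rises to order $1/\kappa^2$ for small parameters, where the rate in (1.2) tends to zero. Second, for fixed parameters and $k$ of order $\Gamma$, the prefactor of the error is $O(\log\Gamma)R$. Summing the perturbations caused by the individual column steps gives only $O(\sqrt\Gamma)R$. Examples determine the worst-case rate, in the ranges stated in Theorem 3, and show that the logarithm is attained for each fixed $\rho_x=\rho_z$. They also show that (1.2) is false as stated.

Several ingredients are classical. The one-step rate $1/\Gamma$ for a consistent system is a block form of the usual greedy estimate [3, 13]. Lemma 2 is the discrete endpoint case of Young's inequality [20]. Lemma 3 adapts Jones's device of comparing with the iterate of smallest correlation [6] to a moving target, and yields an inequality of the type used by Sakai [17]. Example 4 is modelled on the examples of Menshov [10] and of Kwapień and Pełczyński [8]. Related logarithms occur in the rate of the cyclic Kaczmarz method [14, 21], and transients of cascaded gradient methods are studied in [1].

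Section 2 recalls the method and proves the error bound. Section 3 contains the worst-case examples, and Sect. 4 concludes.

## 2 The Greedy Block Extended Kaczmarz Method and Its Convergence

Let $B$ be a matrix with nonzero rows $B_i^T$ and range $\mathcal R(B)$, and let $\rho\in(0,1]$. For $0\ne s\in\mathcal R(B)$, define

$$\mathcal I=\Big\{i:\frac{s_i^2}{\|B_i\|^2}\ge\rho\max_l\frac{s_l^2}{\|B_l\|^2}\Big\},\qquad \eta=\sum_{i\in\mathcal I}s_ie_i,\qquad T_{B,\rho}(s)=\frac{\|\eta\|^2}{\|B^T\eta\|^2}B^T\eta,$$

and put $T_{B,\rho}(0)=0$. If $s=Bg\neq0$, then $\langle g,B^T\eta\rangle=\|\eta\|^2>0$, so the denominator does not vanish. In this notation the method of [7] reads as follows.

> **Algorithm 1 (GBEK)** Choose $\rho_x,\rho_z\in(0,1]$ and set $x^{(0)}=0$, $z^{(0)}=b$. For $k=0,1,\dots$, compute
>
> $z^{(k+1)}=z^{(k)}-T_{A^T,\rho_z}(A^Tz^{(k)})$,
>
> $x^{(k+1)}=x^{(k)}+T_{A,\rho_x}(b-z^{(k+1)}-Ax^{(k)})$.

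For $g\in\mathcal R(B^T)$, write $S(g)=-T_{B,\rho}(Bg)$. We call $|B_i^Tg|/\|B_i\|$ the *distance* of row $i$ at $g$, and denote the largest distance by $M(g)$. A sequence $(u_j)$ *tracks* $(v_j)$ if both lie in $\mathcal R(B^T)$ and

$$u_{j+1}=u_j+p_j,\qquad p_j=S(g_j),\qquad g_j=u_j-v_{j+1}.$$

Put $z^*=b-AA^\dagger b$ and $y^{(k)}=A^\dagger(b-z^{(k)})$. Since $b-z^{(k)}\in\mathcal R(A)$, we have $Ay^{(k)}=b-z^{(k)}$. Thus $z^{(k)}-z^*$ tracks the zero sequence with $(B,\rho)=(A^T,\rho_z)$, and $x^{(k)}$ tracks $y^{(k)}$ with $(B,\rho)=(A,\rho_x)$.

The rate is expressed through

$$\delta(\rho,\phi)=\max\left\{\frac1{\kappa^2}\,\frac{\rho\sigma_1^2+(1-\rho)\phi}{\rho\|A\|_F^2+(1-\rho)\phi},\ \ \rho+\frac{1-\rho\Gamma}{\kappa^2}\right\}, \tag{2.1}$$

with $\delta_x=\delta(\rho_x,\phi_{\min})$ and $\delta_z=\delta(\rho_z,\tilde\phi_{\min})$. The first entry is at least $1/\Gamma$. Both entries are less than $1$, because $\|A\|_F^2>\sigma_1^2$.

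**Lemma 1** *Let $B\in\{A,A^T\}$ have smallest squared row norm $\phi$. Let $g\in\mathcal R(B^T)$ and $p=S(g)$. Then*

(i) *$\langle p,g+p\rangle=0$, and hence $\|g+p\|^2=\|g\|^2-\|p\|^2$;*

(ii) *$\|p\|^2\ge\delta(\rho,\phi)\|g\|^2$;*

(iii) *$|\langle p,h\rangle|\le\rho^{-1/2}\|p\|^2$ whenever $M(h)\le M(g)$.*

*Proof* We may assume $g\ne0$. Form $\mathcal I$ and $\eta$ from $s=Bg$. Then $\Delta:=\|p\|^2=\|\eta\|^4/\|B^T\eta\|^2=-\langle p,g\rangle$, which gives (i).

For (ii), put

$$F=\|B\|_F^2,\quad L=\sigma_1^2,\quad W=\sum_{i\in\mathcal I}\|B_i\|^2,\quad \varepsilon=\rho M(g)^2,\quad c=\phi(1-\rho)/\rho.$$

The block contains a row of maximal distance, and $\|B^T\eta\|^2\le\min\{W,L\}\|\eta\|^2$. Therefore

$$\varepsilon(W+c)\le\|\eta\|^2\le\min\{W,L\}\Delta .$$

It follows that $\varepsilon\le\Delta L/(L+c)\le\Delta$. Rows outside the block have squared distance less than $\varepsilon$, so

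$$\sigma_r^2\|g\|^2\le\|Bg\|^2\le\min\{W,L\}\Delta+\varepsilon(F-W)\le L\Delta+\varepsilon(F-L).$$

The last step uses $\varepsilon\le\Delta$ when $W<L$. Inserting $\varepsilon\le\Delta L/(L+c)$ gives the first entry of (2.1). Inserting $\varepsilon\le\rho\|g\|^2$ gives the second.

For (iii), every $i\in\mathcal I$ satisfies $|B_i^Th|\le\|B_i\|M(g)\le\rho^{-1/2}|\eta_i|$. Thus $|\langle B^T\eta,h\rangle|\le\rho^{-1/2}\|\eta\|^2$, and the claim follows. □

The *2-variation* of a sequence $u$ between the indices $s$ and $t$ is

$$[u]_{s,t}=\max_{s\le t_0\le\dots\le t_l\le t}\Big(\sum_{i=1}^l\|u_{t_i}-u_{t_{i-1}}\|^2\Big)^{1/2}.$$

Its square is superadditive over adjacent intervals. By the Cauchy–Schwarz inequality, so is the product $[u]_{s,t}[v]_{s,t}$. In Lemmas 2–4, $N$ is a positive integer and $\lambda=2+\lceil\log_2N\rceil$.

**Lemma 2** *Let $t-s\le N$, $s\le s'\le t'\le t$ and $s\le l\le t$. Any two sequences $u,v$ in a Euclidean space satisfy*

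$$\Big|\sum_{j=s'}^{t'-1}\langle u_{j+1}-u_j,\,v_{j+1}-v_l\rangle\Big|\le\lambda[u]_{s,t}[v]_{s,t}.$$

*Proof* Let $Q(s,t)=\sum_{j=s}^{t-1}\langle u_{j+1}-u_j,v_{j+1}-v_s\rangle$. For $t-s\le1$ we have $|Q(s,t)|\le[u]_{s,t}[v]_{s,t}$. For $s\le i\le t$,

$$Q(s,t)=Q(s,i)+Q(i,t)+\langle u_t-u_i,v_i-v_s\rangle.$$

By bisection, superadditivity and induction on $h$, we obtain $|Q(s,t)|\le(1+h)[u]_{s,t}[v]_{s,t}$ whenever $t-s\le2^h$. The sum in the statement equals $Q(s',t')+\langle u_{t'}-u_{s'},v_{s'}-v_l\rangle$, which proves the lemma. □

The next lemma shows that greedy steps cannot line up to produce a large displacement unless the target moves.

**Lemma 3** *If $u$ tracks $v$ and $0<t-s\le N$, then*

$$[u]_{s,t}^2\le6\rho^{-1/2}\sum_{j=s}^{t-1}\|p_j\|^2+8\lambda[u]_{s,t}[v]_{s,t}. \tag{2.2}$$

*Proof* Choose $l\in\{s,\dots,t-1\}$ with $M(g_l)$ minimal. We have

$$u_{j+1}-u_l=(g_j+p_j)-g_l+(v_{j+1}-v_{l+1}).$$

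Lemma 1(i) therefore gives

$$\|u_{j+1}-u_l\|^2-\|u_j-u_l\|^2=-\|p_j\|^2-2\langle p_j,g_l\rangle+2\langle p_j,v_{j+1}-v_{l+1}\rangle.$$

By Lemma 1(iii), the first two terms on the right together have modulus at most $3\rho^{-1/2}\|p_j\|^2$. Sum separately over $s\le j<l$ and over $l\le j<t$, and apply Lemma 2 to each sum. This yields

$$\|u_s-u_l\|^2+\|u_t-u_l\|^2\le3\rho^{-1/2}\sum_{j=s}^{t-1}\|p_j\|^2+4\lambda[u]_{s,t}[v]_{s,t}.$$

Hence $\|u_t-u_s\|^2$ is bounded by the right side of (2.2). Apply this to each interval of a partition and add, using superadditivity. □

For the column iterates the target is constant, and we obtain the following result.

**Theorem 1** *For all $k\ge0$ and $0\le s<t$, the GBEK method satisfies*

$$\|z^{(k)}-z^*\|^2\le(1-\delta_z)^k\|AA^\dagger b\|^2,\qquad [z]_{s,t}^2\le6\rho_z^{-1/2}\|z^{(s)}-z^*\|^2 .$$

*Proof* The first bound follows from Lemma 1(i) and (ii). For the second, apply Lemma 3 with $v=0$. By Lemma 1(i), the squared step lengths sum to $\|z^{(s)}-z^*\|^2-\|z^{(t)}-z^*\|^2$. □

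The row iterates follow a moving target. The next lemma estimates the effect of this motion over a whole window of steps.

**Lemma 4** *Let $u$ track $v$, and let $0<\delta\le\min\{1/2,\delta(\rho,\phi)\}$. Put $q=\sqrt{1-\delta}$ and $N=\lfloor1/(2\delta)\rfloor$. If $0<t-s\le N$, then*

$$\|u_t-v_t\|\le q^{t-s}\|u_s-v_s\|+9\rho^{-1/4}\lambda[v]_{s,t}.$$

*Proof* Put $X=[u]_{s,t}$, $V=[v]_{s,t}$ and $D_j=\|u_j-v_s\|$. By Lemma 1(i),

$$D_{j+1}^2=D_j^2-\|p_j\|^2+2\langle p_j,v_{j+1}-v_s\rangle. \tag{2.3}$$

Summing and using Lemma 2 gives $\sum_{j=s}^{t-1}\|p_j\|^2\le D_s^2+2\lambda XV$. Together with Lemma 3, this shows that $X^2\le6\rho^{-1/2}D_s^2+20\rho^{-1/2}\lambda XV$. Consequently,

$$X\le\sqrt6\,\rho^{-1/4}D_s+20\rho^{-1/2}\lambda V. \tag{2.4}$$

For $s\le j<t$, we have $\|p_j\|^2\ge\delta\|g_j\|^2\ge\delta(D_j^2-2D_jV)$ and $D_j\le D_s+X$. Insert these bounds in (2.3) and iterate. Since $\delta\sum_{i\ge0}q^{2i}=1$,

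$$D_t^2\le q^{2(t-s)}D_s^2+2(D_s+X)V+2\sum_{j=s}^{t-1}q^{2(t-1-j)}\langle p_j,v_{j+1}-v_s\rangle.$$

The weights in the last sum increase to $1$. By Abel summation, this sum is a convex combination of unweighted tail sums, so Lemma 2 bounds it by $\lambda XV$.

Put $U=\rho^{-1/4}\lambda V$. Using $\lambda\ge2$ and then (2.4), we find

$$D_t^2\le q^{2(t-s)}D_s^2+\lambda VD_s+3\lambda XV\le q^{2(t-s)}D_s^2+9UD_s+60U^2 .$$

Since $q^{2(t-s)}\ge1-N\delta\ge1/2$, the right side is at most $(q^{t-s}D_s+8U)^2$. Finally, $\|u_t-v_t\|\le D_t+V$ and $V\le U$. □

We can now prove the main result.

**Theorem 2** *Let $\rho_x,\rho_z\in(0,1]$ and $0<\delta\le\min\{\delta_x,\delta_z\}$; the choice $\delta=1/\Gamma$ is always admissible. For every $b$ and every $k\ge0$, the GBEK method satisfies*

$$\|x^{(k)}-x_{LS}\|\le\Theta_k\,(1-\delta)^{k/2}R, \tag{2.5}$$

*where*

$$\Theta_k=\min\Big\{1+\sqrt{k(1+k\delta)},\ \ 32(\rho_x\rho_z)^{-1/4}(1+4k\delta)\log_2(4/\delta)\Big\}.$$

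*In particular,*

$$\sup_{k\ge0}\|x^{(k)}-x_{LS}\|\le107(\rho_x\rho_z)^{-1/4}\log_2(4\Gamma)\,R. \tag{2.6}$$

*Proof* Put $q=\sqrt{1-\delta}$ and $f_k=x^{(k)}-y^{(k)}$, so that $f_0=0$. Since $y^{(k)}-x_{LS}=-A^\dagger(z^{(k)}-z^*)$, Theorem 1 gives

$$\|y^{(k)}-x_{LS}\|\le q^kR,\qquad [y]_{s,t}\le\sqrt6\,\rho_z^{-1/4}q^sR. \tag{2.7}$$

It remains to estimate $f_k$.

We begin with the first entry of $\Theta_k$. Lemma 1 gives $\|f_{j+1}\|\le q(\|f_j\|+\|y^{(j+1)}-y^{(j)}\|)$. Let $G_j=q^{-2j}\|z^{(j)}-z^*\|^2/\sigma_r^2$, so that $G_j\le R^2$. By Lemma 1(i) for the column step,

$$q^{-2j}\|y^{(j+1)}-y^{(j)}\|^2\le G_j-G_{j+1}+\delta G_{j+1}.$$

The Cauchy–Schwarz inequality now yields

$$q^{-k}\|f_k\|\le\sum_{j=0}^{k-1}q^{-j}\|y^{(j+1)}-y^{(j)}\|\le\sqrt{k(1+k\delta)}\,R .$$

With (2.7), this proves the first entry.

If $\delta>1/2$, the first entry is at most $k+2$ and is smaller than the second. Assume therefore that $\delta\le1/2$, and take $N=\lfloor1/(2\delta)\rfloor$. Then $N\ge1/(4\delta)$ and $\lambda\le\log_2(4/\delta)$. For $0<t-s\le N$ we have $q^{s-t}\le\sqrt2$, so Lemma 4 and (2.7) give

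$$q^{-t}\|f_t\|\le q^{-s}\|f_s\|+9\sqrt{12}\,(\rho_x\rho_z)^{-1/4}\log_2(4/\delta)\,R.$$

The interval from $0$ to $k$ splits into at most $1+4k\delta$ such windows. Add the resulting inequalities and use (2.7) once more. Since $9\sqrt{12}<31.5$ and $\log_2(4/\delta)\ge2$, the second entry follows.

For (2.6), take $\delta=1/\Gamma$ and note that $(1+4t)e^{-t/2}\le8e^{-7/8}<107/32$ for $t\ge0$. □

**Remark 1** The rate $\delta_x$ exceeds $1-\alpha_x$ whenever $\rho_x<1-\phi_{\min}/\|A\|_F^2$, and the corresponding statement holds for $\delta_z$. For the parameters $\rho_x=\rho_z=1/2$ used in [7], the gain is a factor of at least $2(1-1/\min\{m,n\})$. The gain is unbounded as the parameters decrease, because (2.1) gives

$$\delta(\rho,\phi)\ge\frac1{2\kappa^2}\qquad\text{for}\qquad\rho\le\max\Big\{\frac1{2\Gamma},\frac{\phi}{\|A\|_F^2}\Big\}.$$

For $\rho>1-\phi/\|A\|_F^2$, the rate stated in [7] can be larger than ours, by a factor of at most $\|A\|_F^2/(\|A\|_F^2-\phi)$. That extra factor is not valid step by step. For $A=I_2$, $b=(2,1)^T$ and $\rho_z=1$, one has $\alpha_z=0$ but $z^{(1)}\ne z^*$, contrary to [7, Theorem 1].

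**Remark 2** Fix the parameters and a relative tolerance, and let $\kappa$ be bounded. As $\Gamma\to\infty$, the second entry of $\Theta_k$ guarantees the tolerance after $O(\Gamma\log\log\Gamma)$ iterations. A prefactor of order $\sqrt k$ on the error, as in (1.2), guarantees it only after $O(\Gamma\log\Gamma)$ iterations.

## 3 Worst-Case Examples

The examples in this section are analytical. They test the rate, the scale $R$ and the logarithm in Theorem 2 separately. Write $e^{(k)}=x^{(k)}-x_{LS}$.

**Theorem 3** *In each of the following statements, the problems can be chosen with $x_{LS}\ne0$.*

(a) *Let $\Gamma_0\ge4$, $1/(\Gamma_0-1)\le\rho_x\le1$ and $\rho_z\in(0,1]$. There is a problem with $\Gamma\le\Gamma_0$ and $\kappa^2\le2$ such that*

$$\|e^{(k)}\|^2\ge\Big(1-\frac1{\Gamma_0-1}\Big)^k\|x_{LS}\|^2\qquad\text{for all }k.$$

(b) *Let $\kappa_0\ge2$, $\Gamma_0\ge2\kappa_0^2$, $0<\rho_z\le1/\Gamma_0$ and $\rho_x\in(0,1]$. Put $\delta_0=\rho_z+(1-\rho_z\Gamma_0)/\kappa_0^2$. There is a problem with $\Gamma\le\Gamma_0$ and $\kappa\le\kappa_0$ such that*

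$$\limsup_{k\to\infty}\|e^{(k)}\|^{2/k}\ge1-4\delta_0 .$$

(c) *For any $\rho_x,\rho_z\in(0,1]$, there are problems with $\kappa\to\infty$ and $\|e^{(1)}\|\ge\frac14\kappa\|x_{LS}\|$. For every fixed $c_1\in[0,1)$, they eventually violate (1.2).*

(d) *For every fixed $\rho_x=\rho_z\in(0,1]$, there are problems with $\kappa\to1$ and $\Gamma\to\infty$ such that*

$$\sup_k\|e^{(k)}\|\ge\big(1/\pi-o(1)\big)(\ln\Gamma)\,R .$$

To compare with Theorem 2, take $\rho_x=\rho_z=\rho$ and consider all matrices with $\kappa\le\kappa_0$ and $\Gamma\le\Gamma_0$, where $\kappa_0\ge2$ and $\Gamma_0\ge2\kappa_0^2$. The worst asymptotic factor of the squared error lies in

$$\Big[1-\frac1{\Gamma_0-1},\,1-\frac1{\Gamma_0}\Big]\ \text{ if }\rho\ge\frac1{\Gamma_0-1},\qquad\quad[1-4\delta_0,\,1-\delta_0]\ \text{ if }\rho\le\frac1{\Gamma_0}.$$

Thus the change from the Frobenius to the spectral condition number occurs at parameters of order $1/\Gamma_0$. Part (d) and (2.6) show that, for fixed $\rho$, the worst value of $\sup_k\|e^{(k)}\|/R$ over all problems with $\Gamma\le\Gamma_0$ has exact order $\log\Gamma_0$ as $\Gamma_0\to\infty$.

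Parts (a) and (b) use the same construction, in which two rows of very small norm keep the threshold high.

**Lemma 5** *Let $\rho\in(0,1]$, $0<\psi\le\pi/6$, $a=\sin\psi$ and $c=\cos\psi$. Let $0<w<1$, $0<\tau<\min\{\sqrt\rho,2a\}$ and $N\ge1$. Put $v_\pm=ce_1\pm ae_2\in\mathbb R^{N+2}$. There are matrices $B$ with nonzero rows such that $B^TB$ is arbitrarily close to*

$$\operatorname{diag}\Big(wa^2+(1-w)\tau^2,\ \ wc^2,\ \ \frac{(1-w)(1-\tau^2)}NI_N\Big) \tag{3.1}$$

*and $v_\pm+S(v_\pm)=\cos(2\psi)\,v_\mp$. The matrix (3.1) has trace one.*

*Proof* For $\theta$ slightly less than $\psi$, put

$$\xi=\min\Big\{1,\frac{\sin(\psi+\theta)}{c\sqrt\rho}\Big\},\qquad w_0=\frac{w\sin(\psi+\theta)\sin(\psi-\theta)}{2\xi^2c^2}.$$

Let $B$ have the following three groups of rows, each taken with both signs:

$$\sqrt{\tfrac w2}\,(\sin\theta\,e_1\pm\cos\theta\,e_2),\qquad \sqrt{\tfrac{w_0}2}\,(\xi e_1\pm\sqrt{1-\xi^2}\,e_3),$$

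$$\sqrt{\tfrac{1-w}{2N}}\,(\tau e_1\pm\sqrt{1-\tau^2}\,e_{j+2}),\qquad 1\le j\le N.$$

As $\theta\uparrow\psi$, we have $w_0\to0$, and $B^TB$ tends to (3.1).

At $v_+$, the distances in the three groups are $\sin(\psi\pm\theta)$, $\xi c$ and $\tau c$. Since $c\ge\sin2\psi$, we have $\xi c\ge\sin(\psi+\theta)$. Moreover,

$$\sqrt\rho\,\xi c=\min\{\sqrt\rho\,c,\ \sin(\psi+\theta)\}\longrightarrow c\min\{\sqrt\rho,2a\}>\tau c .$$

For $\theta$ close to $\psi$, the largest distance is therefore $\xi c$. The block consists of the first row with the plus sign and both rows of the second group. Hence

$$B^T\eta=\tfrac w2\sin(\psi+\theta)(\sin\theta\,e_1+\cos\theta\,e_2)+w_0\xi^2c\,e_1 .$$

This nonzero vector lies in the plane of $v_+$ and $v_-$. It is orthogonal to $v_-$ by the choice of $w_0$. Projecting $v_+$ onto its orthogonal complement gives $\langle v_+,v_-\rangle v_-=\cos(2\psi)v_-$. The argument at $v_-$ is symmetric. □

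**Example 1** (*proof of part (a)*) Put $t=1/(\Gamma_0-1)\le1/3$ and

$$a^2=\frac t4,\qquad w=\frac t{1+t/2},\qquad \mu=\frac{t(1-t/4)}{1+t/2},\qquad N=\Big\lfloor\frac{1-2\mu}\mu\Big\rfloor.$$

Then $1/\Gamma_0=t/(1+t)<\mu<1/3$. Use Lemma 5 with $\rho=\rho_x$ and $\tau\uparrow\sqrt t$. The matrix (3.1) tends to $\operatorname{diag}(\mu,\mu,\nu I_N)$, where $\nu=(1-2\mu)/N\in[\mu,2\mu)$.

Let $Q$ be the rotation in the first two coordinates with $Qe_1=v_+$. Take $A=BQ$ and $b=Ae_1$. For a sufficiently close approximation, $\Gamma\le\Gamma_0$ and $\kappa^2\le2$, and the cosines between distinct columns of $A$ have modulus less than $\sqrt{\rho_z}$. The first column step then selects only column 1, so $z^{(1)}=z^*$.

Consequently $y^{(k)}=x_{LS}=e_1$ for $k\ge1$. The vectors $Qe^{(k)}$ start at $-v_+$ and follow the cycle of Lemma 5. Hence $\|e^{(k)}\|^2=(1-t/2)^{2k}\ge(1-t)^k$. □

**Example 2** (*proof of part (b)*) Put $\rho=\rho_z$, $w=\kappa_0^2/\Gamma_0\le1/2$ and $\mu=1/\Gamma_0\le w/4$. Then

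$$\rho\le\delta_0<1/4,\qquad w\delta_0+(1-w)\rho=\mu.$$

Choose $a^2<1/4$ slightly larger than $\delta_0$, so that $a^2c^2\le\delta_0$ and $\mu<wa^2+(1-w)\rho<w$. Let $N$ be the least positive integer with $(1-w)(1-\rho)/N<w$. This quotient is at least $7/16$ if $N=1$ and at least $w/2$ otherwise, so it exceeds $\mu$.

For $\tau$ close to $\sqrt\rho$, all diagonal entries of (3.1) lie in $(\mu,w)$. Lemma 5 thus supplies a matrix $B$ with $\Gamma\le\Gamma_0$ and $\kappa\le\kappa_0$. For $A=B^T$ and $b=v_+$, we have $z^*=0$ and

$$\|z^{(k)}\|^2=(1-4a^2c^2)^k\ge(1-4\delta_0)^k.$$

By Lemma 1(ii), $\|x^{(k)}-y^{(k+1)}\|\le\sqrt\Gamma\,\|x^{(k+1)}-x^{(k)}\|$. Therefore

$$\|z^{(k+1)}\|/\sigma_1\le\|y^{(k+1)}-x_{LS}\|\le(1+\sqrt\Gamma)\big(\|e^{(k)}\|+\|e^{(k+1)}\|\big),$$

and the assertion follows. □

**Example 3** (*proof of part (c)*) Fix an integer $N>6/\min\{\rho_x,\rho_z\}$. For $0<\epsilon\le1$, put

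$$H=\begin{pmatrix}I_N\\ e_1^T\\-e_1^T\end{pmatrix},\qquad h=\begin{pmatrix}\sqrt{2/N}\,\mathbf 1\\1\\1\end{pmatrix},\qquad A=(H,\ \epsilon h),\qquad b=H\mathbf 1,$$

where $\mathbf 1$ is the all-ones vector. Then $A$ has full column rank and $x_{LS}=(\mathbf 1^T,0)^T$.

The squared column distances at $b$ are $3,1,\dots,1,N/2$. Only the last column is selected, and $b-z^{(1)}=\sqrt{N/8}\,h$. In the row step, the last two rows have equal distances. Every other squared distance is at most $4/N<\rho_x$ times theirs. The block therefore consists of these two rows, which gives $x^{(1)}=\epsilon^{-1}\sqrt{N/8}\,e_{N+1}$ and

$$\|e^{(1)}\|^2=\Big(1+\frac1{8\epsilon^2}\Big)\|x_{LS}\|^2.$$

As $\epsilon\to0$, we have $\sigma_1\to\sqrt3$. The Schur complement formula for $(A^TA)^{-1}$ gives $\sigma_r/\epsilon\to\operatorname{dist}(h,\mathcal R(H))\ge\sqrt2$. Thus $\kappa\to\infty$, and $\|e^{(1)}\|\ge\frac14\kappa\|x_{LS}\|$ for small $\epsilon$.

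On the other hand, $\phi_{\min}\ge1$ and $\|A\|_F^2-\phi_{\min}\ge N$. The right side of (1.2) at $k=1$ therefore stays bounded. □

The step that fails in [7] precedes its equation (2.6). There, the denominator $\|A^T\eta_k\|^2$ is replaced by an upper bound although the numerator may be negative.

**Example 4** (*proof of part (d)*) Write $\rho=\rho_x=\rho_z$.

*The case $\rho=1$.* For $n\ge3$, define the $n\times n$ matrix $C$ by

$$C_{ij}=h(i-j),\qquad h(t)=\frac1{n\sin(\pi(t+1/2)/n)}.$$

This matrix is orthogonal. Its rows have unit norm by the identity $\sum_{t=0}^{n-1}\csc^2(\alpha+\pi t/n)=n^2\csc^2(n\alpha)$. Distinct rows are orthogonal by the identity $\csc\alpha\csc\alpha'=(\cot\alpha-\cot\alpha')/\sin(\alpha'-\alpha)$ and the periodicity of the cotangent.

The function $h$ is positive and strictly convex on $[0,n-1]$. It satisfies $h(-1-t)=-h(t)$ and $h(n-1-t)=h(t)$. With $H(s)=\sum_{t=0}^{s-1}h(t)$, it follows that

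$$\sum_{j=1}^kC_{ij}=H(i)-H(|i-k|). \tag{3.2}$$

Take $A=C$ and $b=Cx^*$, where $x^*$ has strictly decreasing entries and is sufficiently close to $\mathbf 1$. The columns are selected in the order $1,2,\dots,n$, so $y^{(k)}=(x_1^*,\dots,x_k^*,0,\dots,0)^T$. The row step producing $x^{(k)}$ sets $(Cx^{(k)})_i=(Cy^{(k)})_i$ on its block and leaves the other entries of $Cx$ unchanged.

We claim that this block is $\{1,n\}$ for $k=1$ and $\{k\}$ for $2\le k\le n-1$. For $k=1$, the residual entries are $x_1^*h(i-1)$, and they are maximal exactly at $i=1$ and $i=n$. For $k\ge2$, assume the claim for the earlier steps. By (3.2), as $x^*\to\mathbf 1$, entry $i$ of $C(y^{(k)}-x^{(k-1)})$ tends to

$$\begin{cases}-H(k-i),&i<k,\\ H(k),&i=k,\\ H(i)-H(i-k),&k<i<n,\\ H(k)-H(1),&i=n.\end{cases}$$

On $k\le i\le n$, the function $H(i)-H(i-k)$ is positive and strictly convex, and it equals $H(k)$ at both ends. Entry $k$ therefore has strictly the largest modulus, which proves the claim.

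Thus, for $i<n$, the entry $(Cx^{(n-1)})_i$ is arbitrarily close to

$$H(i)\ge\frac1\pi\sum_{t=0}^{i-1}\frac1{t+1/2}\ge\frac1\pi\ln(2i+1).$$

Choosing $x^*$ close enough to $\mathbf 1$ for each $n$ gives $\|x^{(n-1)}\|\ge(1/\pi-o(1))\sqrt n\ln n$. Since $\kappa=1$, $\Gamma=n$ and $R=\|x^*\|=(1+o(1))\sqrt n$, part (d) follows for $\rho=1$.

*The case $\rho<1$.* Fix $n$ and the run just constructed. Choose $\rho_0\in(\rho,1)$ so that, in each row and column step of its first $n-1$ iterations, every unselected distance is strictly less than $\sqrt{\rho_0}$ times the maximum. Put $N=\lceil1/\rho\rceil$ and $\xi=\sqrt{\rho_0/\rho}\in(1,\sqrt N)$. Choose a unit vector $\gamma\in\mathbb R^N$ with $\gamma^T\mathbf 1=\xi$, and define

$$P=\big(I_{Nn},\ \epsilon\,\gamma\otimes I_n\big),\qquad A=P^T(I_N\otimes C)P,\qquad b=P^T(\mathbf 1\otimes Cx^*).$$

The matrix $A$ has rank $Nn$ and no zero rows or columns. As $\epsilon\to0$, its nonzero singular values tend to $1$, the pseudoinverse $A^\dagger$ converges, and $x_{LS}\to(\mathbf 1\otimes x^*,0)$.

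We show by induction that the first $n-1$ iterates converge to $N$ copies of those of the original run, padded with zeros. Let $C_i^T$ be row $i$ of $C$. After normalization, the first $Nn$ rows of $A$ tend to $(e_l\otimes C_i,0)$, and the last $n$ rows tend to $(\gamma\otimes C_i,0)$.

Suppose the argument of a row step tends to $(\mathbf 1\otimes g,0)$, where $g\ne0$ is the argument in the original run. The distances of the two kinds of rows tend to $|C_i^Tg|$ and $\xi|C_i^Tg|$, respectively. The selection threshold therefore tends to $\sqrt{\rho_0}\max_i|C_i^Tg|$. For small $\epsilon$, the rows selected among the first $Nn$ are exactly the copies of the original block.

The last $n$ rows contribute only $O(\epsilon^2)$ to $\|\eta\|^2$ and to $A^T\eta$. Hence the step converges to $N$ copies of the original step. The same argument applies to a column step, with $C^T$ in place of $C$, and this completes the induction.

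The ratio $\|e^{(n-1)}\|/R$ thus tends to its value in the original run, while $\kappa\to1$ and $\Gamma\to Nn$. Since $N$ is fixed, $\ln(Nn)=\ln n+O(1)$. Taking $\epsilon$ small enough for each $n$ proves part (d). □

## 4 Conclusions

For matrices of rank at least two without zero rows or columns, the squared error of the GBEK method has asymptotic factor at most $1-1/\Gamma$, whatever the relaxation parameters. For $\Gamma\ge4$ and $\rho_x\ge1/(\Gamma-1)$, no general bound can be smaller than $1-1/(\Gamma-1)$. When both parameters are at most $1/(2\Gamma)$, the factor improves to $1-1/(2\kappa^2)$.

For fixed equal parameters, the worst overshoot relative to $R$ has exact order $\log\Gamma$, and it occurs even for nearly perfectly conditioned matrices. The root-mean-square error of the randomized extended method remains bounded by a constant times $\|x_{LS}\|$ on such matrices [22].

The lower bounds are attained by different examples. We have not shown that the factor $1+4k\delta$, or the dependence of $\Theta_k$ on $\rho_x\rho_z$, is necessary.

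## References

1. Ariq, A.H., Wiest, D.: Transient amplification in cascaded gradient methods: exact minimax laws and tracking without resonance. arXiv:2606.04031 (2026)
2. Bai, Z.-Z., Wu, W.-T.: On greedy randomized Kaczmarz method for solving large sparse linear systems. SIAM J. Sci. Comput. **40**, A592–A606 (2018)
3. Chen, J.-Q., Huang, Z.-D.: On a fast deterministic block Kaczmarz method for solving large-scale linear systems. Numer. Algorithms **89**, 1007–1029 (2022)
4. Du, K.: Tight upper bounds for the convergence of the randomized extended Kaczmarz and Gauss–Seidel algorithms. Numer. Linear Algebra Appl. **26**, e2233 (2019)
5. Du, K., Si, W.-T., Sun, X.-H.: Randomized extended average block Kaczmarz for solving least squares. SIAM J. Sci. Comput. **42**, A3541–A3559 (2020)
6. Jones, L.K.: On a conjecture of Huber concerning the convergence of projection pursuit regression. Ann. Statist. **15**, 880–882 (1987)
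7. Ke, N.-H., Li, R., Yin, J.-F.: Greedy block extended Kaczmarz method for solving the least squares problems. Bull. Malays. Math. Sci. Soc. **47**, 148 (2024)
8. Kwapień, S., Pełczyński, A.: The main triangle projection in matrix spaces and its applications. Studia Math. **34**, 43–68 (1970)
9. Mabiala, J., Tondji, L.: A tensor greedy double-block extended Kaczmarz method for inconsistent tensor linear systems under the t-product. arXiv:2608.21705 (2026)
10. Menchoff, D.: Sur les séries de fonctions orthogonales. Fund. Math. **4**, 82–105 (1923)
11. Needell, D., Zhao, R., Zouzias, A.: Randomized block Kaczmarz method with projection for solving least squares. Linear Algebra Appl. **484**, 322–343 (2015)
12. Niu, Y.-Q., Zheng, B.: A greedy block Kaczmarz algorithm for solving large-scale linear systems. Appl. Math. Lett. **104**, 106294 (2020)
13. Nutini, J., Sepehry, B., Laradji, I., Schmidt, M., Koepke, H., Virani, A.: Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838 (2016)
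14. Oswald, P., Zhou, W.: Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. Linear Algebra Appl. **478**, 131–161 (2015)
15. Petra, S., Popa, C.: Single projection Kaczmarz extended algorithms. Numer. Algorithms **73**, 791–806 (2016)
16. Popa, C.: Convergence rates for Kaczmarz-type algorithms. arXiv:1701.08002 (2017)
17. Sakai, M.: Strong convergence of infinite products of orthogonal projections in Hilbert space. Appl. Anal. **59**, 109–120 (1995)
18. Wu, N.-C., Liu, C., Wang, Y., Zuo, Q.: On the extended randomized multiple row method for solving linear least-squares problems. arXiv:2210.03478 (2022)
19. Xiao, M.-L., Li, T., Needell, D.: RPLSS: A randomized projected linear systems solver. arXiv:2607.06917 (2026)
20. Young, L.C.: An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. **67**, 251–282 (1936)
21. Yu, R., Diakonikolas, J.: Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034 (2026)
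22. Zouzias, A., Freris, N.M.: Randomized extended Kaczmarz for solving least squares. SIAM J. Matrix Anal. Appl. **34**, 773–793 (2013)
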